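# Selecting a Match by Lottery: Expected vs Realized Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

When partners are proposed at random and lives are finite, how close can an agent expect to come to a lifelong match with an equal? Agarwal, Cole and Tao studied a market in which $n$ agents arrive per step and each lives for $T$ steps. They charge an agent for every realized shortfall from this target, and show that for large $n$ the best average loss is $\Theta(T^{3/2})$.

We instead charge an agent for the shortfall in its *expected* utility, given its value and gender. Over any horizon of at least $T^2$ steps, the best average loss is then $\Theta(T^{4/3}+T^{3/2}/\sqrt n)$, for every $n\ge1$. For $n\ge T$, the smallest loss that can be guaranteed to all values at once is $\Theta(T^{10/7})$. In this range we also determine the best order of every $p$-norm of the losses, which changes at $p=5$, and the tradeoff between the two notions of loss.

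The lower bounds hold for all strategies, including centrally coordinated ones. The upper bounds use cooperative strategies in which agents display randomly drawn labels. By contrast, in the continuum version of the market, every steady-state equilibrium in reservation strategies still has loss $\Omega(T^{3/2})$.

## 1 Introduction

Should an agent who is looking for a long-term partner insist on finding an equal? Insisting takes time, and time spent searching is deducted from the match. A risk-neutral agent would gladly replace the search by a fair lottery between somewhat better and somewhat worse partners, provided the lottery is over quickly.

We study this in the market of Agarwal, Cole and Tao [ACT21]. Agents have values in $[T,2T)$, live for $T$ steps, and receive at most one random proposal per step. An agent of value $v$ has target utility $vT$. When arrivals are plentiful, the best achievable average shortfall from this target is $\Theta(T^{3/2})$. Their reason for introducing the target is that indiscriminate matching gives high-value agents too little expected utility. Their loss, however, is computed from realized utilities, so it penalizes even a fair lottery. This leads to our question:

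> *How small can the shortfall in expected utility be made, on average and for every value?*

Lotteries help by a polynomial factor, and two obstacles determine how much.

The first is that the lotteries cannot all be fair. Agents and their partners have the same distribution of values, so mixing values over a range of width $\delta$ moves utility from the top of the market to the bottom. This costs about $\delta^2$ per agent. Finding a partner in such a range takes about $T/\delta$ steps, which costs $T^2/\delta$. The two costs balance at $T^{4/3}$.

The second concerns the best agents. They have nobody better to win, so they must be selective, and everyone else in the pool slows their search. Protecting them requires the other agents to leave quickly, which in turn requires more mixing. These costs balance at $T^{10/7}$.

We prove that no strategy avoids either obstacle, even if it varies over time and observes the whole market. We also give strategies that meet the bounds. For $n\ge T$, the two notions of loss conflict: any strategy profile with average realized loss $O(T^{3/2})$ forfeits the entire improvement.

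**Roadmap.** Section 2 defines the market and the losses, and Section 3 states the results. After the preliminaries in Section 4, we prove the lower bounds in Section 5 and the upper bounds in Section 6. Section 7 treats selfish agents in the continuum setting, and Section 8 lists open problems. Some proofs are deferred to the appendix.

### 1.1 Related Work

The closest work is [ACT21]. For polynomially bounded horizons, it proves an $\Omega(T^{3/2})$ bound on the average realized loss when $n=\Omega(T\log n)$, and a matching upper bound when $n=\Omega(T^3\log^3n)$. Both hold with high probability, whereas our bounds concern expectations. We do not contradict their lower bound, since our loss is a smaller quantity. We know of no earlier lower bound on it, and no upper bound below $T^{3/2}$. Our Lemma 5.2 adapts their method of counting proposals between nearby values.

In continuum models of search, selfish agents often divide into disjoint classes of consecutive values [BC97, Smi06]. Our strategies also use classes, but the classes overlap and membership is random. Adachi [Ada03] and Lauermann and Nöldeke [LN14] study the limits of equilibria as search frictions vanish. Shimer and Smith [SS01] study, with transferable utility, the externalities that searching agents impose on one another. Our second obstacle is an externality of this kind.

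Kanoria [Kan21, Kan26] studies dynamic matching on a line. There a platform chooses the pairs, and the cost is the realized distance between partners.

Several of our tools are standard. The classes come from randomized rounding [RT87]. Lemma 5.1 uses the symmetrization identity for exchangeable pairs [Ste86]. In thin markets we bias each agent's choice between two adjacent classes, an idea from balanced allocation on graphs [PTW15, BF22]. Section 7 uses an imitation argument of a kind familiar in search theory; see, for example, [BS23].

## 2 The Model

The market is that of [ACT21]. The pool starts empty, and each step $t=1,2,\ldots$ proceeds as follows.

1. $n$ agents of age $0$ arrive. Independently, each has a uniform gender $\sigma_i\in\{+1,-1\}$ (man or woman) and a uniform value $v_i\in\{T,\ldots,2T-1\}$.
2. A uniformly random maximum matching between the men and women in the pool is proposed.
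3. A proposed pair leaves if both members accept. If $i$ and $j$ match at ages $a$ and $a'$, then $i$ receives utility $u_i=v_j(T-\max\{a,a'\})$.
4. Unmatched agents of age $T-1$ leave with utility $0$. The others age by one.

A *strategy profile* is any rule for making the decisions. It may be randomized and may depend on the whole history, including the current proposals.

**Two notions of loss.** Agent $i$ has *rank* $x_i=2T-v_i\in\{1,\ldots,T\}$, so rank $1$ is best. Its shortfall, in units of $T$, is
$$\ell_i=v_i-u_i/T.$$

Fix a horizon $\tau\ge T^2$. Agents arriving in steps $1,\ldots,\tau$ are *counted*, and the market continues afterwards. Let $I$ be an independent, uniformly random counted agent. Writing $z^+=\max\{z,0\}$, define
$$\Lambda=E[\ell_I^+],\qquad G(x)=\frac12\sum_{\sigma=\pm1}\big(E[\ell_I\mid x_I=x,\ \sigma_I=\sigma]\big)^+,$$
$$L_d=\frac1d\sum_{x\le d}G(x),\qquad L=L_T.$$

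We call $\Lambda$ the *realized loss*. The quantity $T\Lambda$ is the expected loss per counted agent in the sense of [ACT21].

We call $G(x)$ the *interim loss* of rank $x$. It is the shortfall in expected utility of an agent who knows its value and gender, averaged over arrival times. Thus $L_d$ is the average interim loss of the best $d$ ranks, and $L\le\Lambda$.

From here on, all losses are in units of $T$. Multiplying by $T$ gives the figures in the introduction.

## 3 Results

Throughout, $T$ exceeds an absolute constant and $\tau\ge T^2$. Implicit constants are absolute, except that in Corollary 3.3 they may depend on $p$.

**Theorem 3.1.** *Every strategy profile satisfies the following.*

*(a) For every $n\ge1$, $\;L=\Omega\big(T^{1/3}+\sqrt{T/n}\big)$.*

*(b) If $n\ge T$, then $L\cdot\Lambda=\Omega(T)$.*

*(c) If $n\ge T$, then for every $1\le d\le T$,*
$$(L_d+1)^5\,(L_d+d)\,L=\Omega(T^3).$$

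To interpret (c), for $T^{1/3}\le\lambda\le T^{3/7}$ put
$$H=(T^3/\lambda)^{1/6},\qquad F_\lambda(x)=H\min\{1,(H/x)^{1/5}\}.$$
Part (c) shows that if $L=O(\lambda)$, then $L_d=\Omega(F_\lambda(d))$ for every $d$. A single profile attains all these bounds, up to an additive $O(\lambda)$.

**Theorem 3.2.** *There are strategy profiles, not depending on $\tau$, with the following guarantees.*

*(a) For every $n\ge1$, one has $L=O\big(T^{1/3}+\sqrt{T/n}\big)$.*

*(b) For $n\ge T$ and each integer $T^{1/3}\le J\le\sqrt T$, one has $L=O(J)$ and $\Lambda=O(T/J)$.*

*(c) For $n\ge T$ and each $T^{1/3}\le\lambda\le T^{3/7}$, one has $G(x)=O(\lambda+F_\lambda(x))$ for every rank $x$.*

In these profiles each agent shows a random label to its proposed partners. No knowledge of the state of the market is needed, except in (a) when $n<T^{2/3}$. In that case arriving agents also consult one counter per label.

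Let $\|G\|_p=(\frac1T\sum_xG(x)^p)^{1/p}$ and $\|G\|_\infty=\max_xG(x)$. The following consequence is derived in Appendix B.

**Corollary 3.3.** *If $n\ge T$, the smallest achievable $\|G\|_p$ has the following order.*

| $1\le p<5$ | $p=5$ | $5<p<\infty$ | $p=\infty$ |
|---|---|---|---|
| $T^{1/3}$ | $T^{1/3}(\log T)^{1/6}$ | $T^{(3p-3)/(7p+1)}$ | $T^{3/7}$ |

The last result concerns the continuum market, defined in Section 7.

**Theorem 3.4.** *In the continuum market, every steady-state equilibrium in reservation strategies has $L=\Omega(\sqrt T)$.*

## 4 Preliminaries

If $i$ matches, let $\pi(i)$ be its partner, and let $a_i$ be the larger of their two ages at the match. Otherwise set $\pi(i)=i$ and $a_i=T$. Put $\Delta_i=x_{\pi(i)}-x_i$. In both cases $\ell_i=\Delta_i+a_iv_{\pi(i)}/T$, so
$$\Delta_i+a_i\le\ell_i\le\Delta_i+2a_i.\tag{1}$$

A counted agent is *late* if it arrives after step $\tau-T$. The event that $I$ is late has probability at most $1/T$ and is independent of $x_I$.

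Let $\mathcal E$ be the event that $\pi(I)$ is counted. It holds whenever $I$ is not late. Since $\pi$ is an involution,
$$E[\Phi(I,\pi(I))\,1_{\mathcal E}]=E[\Phi(\pi(I),I)\,1_{\mathcal E}]\tag{2}$$
for every bounded function $\Phi$, which may depend on the outcome of the market.

Let $N_t$ be the size of the pool just after the arrivals of step $t$. Let $R_t$ be the size of its larger side, so $R_t\ge n/2$. For a process $Z_t$, write
$$\langle Z\rangle=\frac1\tau\sum_{t\le\tau}E[Z_t].$$

The next lemma is proved in Appendix A.

**Lemma 4.1.** *Condition on the history before the proposals of step $t$, and fix a set $\mathcal P$ of man–woman pairs in the pool. The number of proposed pairs in $\mathcal P$ has mean $\mu=|\mathcal P|/R_t$ and variance at most $3\mu$.*

## 5 Lower Bounds on the Interim Loss for Any Strategy

The argument has three steps. Small interim loss forces partners to be close in mean square. Close partners take time to find, so the pool is rarely small. Finally, in a large pool the best agents rarely meet one another.

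The second step needs a tail bound rather than a bound on the average pool size. A strategy might empty the pool from time to time to let the best agents meet.

Write $B_d=L_d+1$ and $B=B_T$.

### 5.1 Partners Must Be Close

**Lemma 5.1.** *We have*
$$E[a_I]\le2B,\qquad\langle N\rangle\le3nB,\qquad E[\Delta_I^21_{\mathcal E}]\le2TB.$$
*Moreover, for $1\le d\le T$,*
$$E\Big[\big(d\,a_I+|\Delta_I|\min\{|\Delta_I|,d/2\}\big)1_{\mathcal E}\;\Big|\;x_I\le\lceil d/2\rceil\Big]\le4dB_d.\tag{3}$$

*Proof.* Let $\omega\ge0$ be a nonincreasing function on the ranks that vanishes beyond $d$. By the definition of $L_d$,
$$E[\omega(x_I)\ell_I]\le\omega(1)\frac dT L_d.$$
An agent of rank at most $d$ has $\ell_i\ge-d$. The probability that $I$ is such an agent and is late is at most $d/T^2$. Restricting the expectation to $\mathcal E$ therefore increases it by at most $\omega(1)d^2/T^2\le\omega(1)d/T$.

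Apply (1), and symmetrize the term $\omega(x_I)\Delta_I$ using (2). This gives
$$E\Big[\Big(\omega(x_I)a_I+\tfrac12\big(\omega(x_I)-\omega(x_{\pi(I)})\big)\Delta_I\Big)1_{\mathcal E}\Big]\le\omega(1)\frac dT B_d.\tag{4}$$
Both terms inside the expectation are nonnegative, because $\omega$ is nonincreasing.

Take $d=T$ and $\omega\equiv1$. Then $E[a_I1_{\mathcal E}]\le B$, so $E[a_I]\le B+1\le2B$. Agent $i$ spends at most $a_i+1$ steps in the pool, so $\langle N\rangle\le3nB$.

Next take $\omega(x)=(d+1-x)^+$. For $d=T$, (4) gives the bound on $\Delta_I^2$. For general $d$, the event $x_I\le\lceil d/2\rceil$ has probability at least $d/(2T)$. On this event,
$$\omega(x_I)\ge d/2\quad\text{and}\quad|\omega(x_I)-\omega(x_{\pi(I)})|\ge\min\{|\Delta_I|,d/2\}.$$
Now (3) follows from (4). ∎

### 5.2 The Pool Is Rarely Small

For an integer $k\ge1$, let $P_k=\frac1\tau\sum_{t\le\tau}\Pr[R_t\le nk/4]$.

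**Lemma 5.2.** *For $k\le T/100$,*
$$P_k\le O\Big(\frac kn+\frac kT\Big)+4\Pr\Big[\mathcal E,\ |\Delta_I|>\frac{T}{200k}\Big].\tag{5}$$
*Consequently, for every $k\ge1$,*
$$P_k=O\Big(\frac kn+\frac{k^2B}T\Big).\tag{6}$$

*Proof.* Let $w=\lfloor T/(100k)\rfloor\ge T/(200k)$. Cut the ranks into blocks of $w$ consecutive ranks, the last possibly shorter. Call two agents *close* if their ranks differ by at most $w$. Fix $k\le t\le\tau$, and call the $nk$ agents arriving in steps $t-k+1,\ldots,t$ *recent*.

The number of recent agents in a block has mean at most $n/100$, and the variances of these numbers sum to at most $nk$. By Chebyshev's inequality, with probability $1-O(k/n)$ no block receives more than $n/50$ recent agents.

Consider a step $s$ with $t-k<s<t$. If some block has already received more than $n/50$ recent agents, put $Z_s=0$. Otherwise let $Z_s$ be the number of proposed close pairs containing a recent agent. In the latter case, each of the at most $2R_s$ agents in the pool is close to at most $3n/50$ recent agents in the pool. By Lemma 4.1, $Z_s$ has conditional mean at most $0.12n$ and conditional variance at most $0.36n$.

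Subtracting the conditional means gives martingale differences. Chebyshev's inequality then shows that $\sum_sZ_s\le nk/8$ with probability $1-O(1/(nk))$. So, outside an event of probability $O(k/n)$, at most $nk/4$ recent agents match with a close partner before step $t$.

Suppose $R_t\le nk/4$. Then at least $nk/2$ recent agents have left before step $t$. None is old enough to have left unmatched. Hence, outside the exceptional event, at least $nk/4$ recent agents have a counted partner and satisfy $|\Delta_i|>w$.

Apply Markov's inequality to the number of such agents, and average over $t$. Each agent is recent for at most $k$ values of $t$, so the result is at most $4\Pr[\mathcal E,|\Delta_I|>w]$. The steps $t<k$ contribute at most $k/\tau\le k/T$. This proves (5).

For $k\le T/100$, (6) follows from (5) and the bound on $\Delta_I^2$ in Lemma 5.1. For larger $k$ it is trivial. ∎

### 5.3 Proof of Theorem 3.1

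**Part (a).** We first show that $B=\Omega(\sqrt{T/n})$. For $t\le\tau-T$, let $S_t$ be the sum of the genders of the $nT$ agents arriving in steps $t+1,\ldots,t+T$. We have $E[S_t^2]=nT$ and $E[S_t^4]\le3(nT)^2$, so Hölder's inequality gives $E|S_t|\ge\sqrt{nT/3}$.

A match removes one agent of each gender. Therefore
$$|S_t|\le N_t+N_{t+T}+\#\{\text{agents leaving unmatched in steps }t,\ldots,t+T-1\}.$$
Sum over $t$. Each unmatched agent appears at most $T=a_i$ times, so Lemma 5.1 gives
$$(\tau-T)\sqrt{nT/3}\le8n\tau B.$$
Thus $B=\Omega(\sqrt{T/n})$.

Next take $k=\lceil24B\rceil$. Since $\langle R\rangle\le3nB$, Markov's inequality gives $P_k\ge1/2$. By (6), $B=\Omega(\min\{n,T^{1/3}\})$. If $n<T^{1/3}$, the first bound already gives $B=\Omega(T^{1/3})$.

Hence $B=\Omega(T^{1/3}+\sqrt{T/n})$. As $T$ is large, $L\ge B/2\ge1$, and (a) follows.

**Part (b).** Keep the same $k$. If $k>T/100$, then $L=\Omega(T)$ and $\Lambda\ge L\ge1$, which suffices.

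Otherwise, (1) and (2) give
$$E[|\Delta_I|1_{\mathcal E}]=2E[\Delta_I^+1_{\mathcal E}]\le2\Lambda.$$
Since $n\ge T$, (5) yields $1/2\le P_k=O(B(1+\Lambda)/T)$. This proves (b).

**Part (c).** For $0<z\le2$, apply (6) with $k=\lceil4/z\rceil\le6/z$. As $n\ge T$, this gives
$$\frac1\tau\sum_{t\le\tau}\Pr[n/R_t\ge z]=O\Big(\frac B{Tz^2}\Big).$$
For $z>2$ the left side is zero. Integrating this tail bound,
$$\big\langle(n/R)^{3/2}\big\rangle^{2/3}=O\big(\sqrt{B/T}\big).\tag{7}$$

Set $A=\lceil16B_d\rceil$ and $\delta=32\sqrt{B_d(B_d+d)}$. We may assume $A\le T$, since otherwise (c) is immediate. Call a counted agent *good* if it is not late and
$$x_i\le\lceil d/2\rceil,\qquad a_i<A,\qquad|\Delta_i|\le\delta.$$
Note that $\delta\min\{\delta,d/2\}\ge16dB_d$. By (3) and Markov's inequality, given $x_I\le\lceil d/2\rceil$, the agent $I$ is good with probability at least $1-\frac14-\frac14-\frac1T\ge\frac14$. So the expected number of good agents is at least $n\tau d/(8T)$.

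Let $C_{x,t}$ count the agents of rank $x$ that arrive in steps $t-A+1,\ldots,t$, and put
$$Y_t=\sum_{x\le d}\ \sum_{x':\,|x'-x|\le\delta}C_{x,t}C_{x',t}.$$
A good agent matches at some step $t\le\tau$, in one of the ordered pairs counted by $Y_t$. By Lemma 4.1,
$$\frac{nd}{8T}\le\langle Y/R\rangle.\tag{8}$$

Each $C_{x,t}$ is binomial with mean at most $nA/T$. Since $nA/T\ge1$, its sixth moment is $O((nA/T)^6)$. The Minkowski and Cauchy–Schwarz inequalities give
$$\langle Y^3\rangle^{1/3}=O\big(d\delta(nA/T)^2\big).$$
Apply Hölder's inequality to (8) and use (7):
$$\frac{nd}{8T}=O\Big(d\delta\,\frac{n^2A^2}{T^2}\cdot\frac1n\sqrt{\frac BT}\Big).$$
Rearranging and squaring gives $T^3=O(\delta^2A^4B)=O\big(B_d^5(B_d+d)B\big)$, which is (c). ∎

## 6 Upper Bounds on the Interim Loss when Using Badge Strategies

The lower bound suggests accepting a wide range of partners, centered on one's own value. The difficulty is to keep the range centered while the pool fluctuates. We do this by holding the lottery on arrival and ignoring values from then on.

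**The basic badge strategy.** Fix nodes $0=z_0<z_1<\cdots<z_J=T$. Put $K=J+1$ and $\gamma=2/T$.

1. An arriving agent draws a *position* $y_i$ uniformly from $(x_i-1,x_i]$.
2. If $y_i=(1-\rho)z_{e-1}+\rho z_e$ with $0<\rho\le1$, its *badge* $b_i$ is $e$ with probability $\rho$, and $e-1$ otherwise.
3. It accepts a proposal exactly when both agents hold the same badge and neither badge has expired.
4. At the end of each step, each unmatched agent's unexpired badge expires independently with probability $\gamma$.

Expiry stops a surplus of one gender from accumulating. For bookkeeping, we keep applying step 4 to agents who have left unmatched. While their badges are unexpired, we call them *ghosts*.

Let $p_j(y)$ be the probability that position $y$ draws badge $j$ in step 2. Then
$$\sum_jp_j(y)z_j=y.\tag{9}$$
Set $z_{-1}=0$ and $z_{J+1}=T$. Given badge $j$, a position has a triangular density $g_j$ on $[z_{j-1},z_{j+1}]$ with peak at $z_j$. The probability of the badge and the mean of this density are
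$$q_j=\frac{z_{j+1}-z_{j-1}}{2T},\qquad\mu_j=z_j+\frac{z_{j+1}-2z_j+z_{j-1}}3.\tag{10}$$

**Steering.** The *record* consists of all arrival times, genders, badges, proposals, matches and expiries. It does not include ranks or positions.

In thin markets we replace the probability $\rho$ in step 2 by
$$\rho+\sigma_i\beta_e\,\rho(1-\rho),\tag{11}$$
where $\beta_e\in[-\frac12,\frac12]$ is determined by the record of the earlier steps. The basic strategy is the case $\beta=0$. We use two facts, both valid with or without steering.

**(F1)** Given the past, and averaging over gender, a new agent's position and badge have the same joint law as in the basic strategy. This is immediate from (11).

**(F2)** Given the record through step $\tau+T$, the positions are independent. The density of $y_i$ is proportional to the probability, as a function of $y_i$, that $i$ draws the badge it did. This follows from Bayes' rule, since positions affect the record only through these draws.

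**Outline of the proof.** We bound the waiting times in terms of the gender imbalances, and then bound the imbalances. After that, it remains to choose the nodes.

### 6.1 Bounding the Waiting Time

Let $U_{j,t}$ be the number of men minus the number of women among the unmatched holders of an unexpired badge $j$, ghosts included. It is measured just after the arrivals of step $t$. Let $U^-_{j,t}$ be its value just before them.

**Lemma 6.1.** *Let $Q=nK+\sum_j\langle|U_j|\rangle$. With or without steering,*
$$E[a_I\mid b_I=j]=O\Big(1+\frac{\sqrt{nq_jQ}+\langle|U_j|\rangle}{nq_j}\Big)\qquad\text{and}\qquad E[a_I]=O(Q/n).$$

*Proof.* Let $m_j$ and $w_j$ count the men and women in the pool with unexpired badge $j$, and put $X_j=m_j+w_j$. A ghost has already contributed $T$ to $\sum_tX_{j,t}$, and it remains a ghost for at most $1/\gamma=T/2$ steps in expectation. So the average number of ghosts with badge $j$ is at most $\langle X_j\rangle/2$. Since $X_j\le2\sqrt{m_jw_j}+|m_j-w_j|$,
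$$\langle X_j\rangle\le2\langle\sqrt{m_jw_j}\rangle+\langle|U_j|\rangle+\tfrac12\langle X_j\rangle.$$

By Lemma 4.1, the average number of matches per step with badge $j$ is $\langle m_jw_j/R\rangle$. Each match uses two arrivals, so by (F1) this is at most $nq_j/2$. Cauchy–Schwarz gives $\langle\sqrt{m_jw_j}\rangle\le\sqrt{nq_j\langle R\rangle/2}$. Hence
$$\langle X_j\rangle\le\sqrt{8nq_j\langle R\rangle}+2\langle|U_j|\rangle.\tag{12}$$

Let $X_j'$ count all agents in the pool with badge $j$, expired or not. An agent stays at most $T$ steps after its badge expires, so
$$\langle X'_j\rangle\le(1+\gamma T)\langle X_j\rangle=3\langle X_j\rangle.$$
Sum (12) over $j$, using $R\le\sum_jX'_j$ and $\sum_j\sqrt{q_j}\le\sqrt K$:
$$\langle R\rangle\le3\sqrt{8nK\langle R\rangle}+6\sum_j\langle|U_j|\rangle.$$
It follows that $\langle R\rangle=O(Q)$.

If a counted agent $i$ is not late, then $a_i$ is at most the total time that $i$ and $\pi(i)$ spend in the pool during steps $1,\ldots,\tau$. They hold the same badge. By (F1), $I$ is late with probability at most $1/T$ even given its badge. Therefore
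$$E[a_I\mid b_I=j]\le1+\frac{2\langle X'_j\rangle}{nq_j}.$$
With (12), this proves the first bound. Averaging with weights $q_j$ proves the second, because $\sqrt{nKQ}\le Q$. ∎

### 6.2 Bound on the Imbalance

Write $U_t$ and $U_t^-$ for the vectors of imbalances. Let $f_t$ be the expectation of $U_t-U_t^-$ given the earlier steps. Let $\mathbf e_j$ be the $j$th unit vector, and let $\|\cdot\|$ be the Euclidean norm.

**Lemma 6.2.** *For a fixed matrix $M$, put*
$$c_M=\sum_jq_j\|M\mathbf e_j\|^2,\qquad\Psi_t=\|MU_t^-\|^2-\|M(U_t^-+f_t)\|^2.$$
*Then $\gamma\langle\|MU\|^2\rangle+\langle\Psi\rangle\le2nc_M$.*

*Proof.* The arrivals add $n$ conditionally independent vectors $\sigma_i\mathbf e_{b_i}$. So
$$E\|MU_t\|^2\le E\|MU_t^-\|^2-E\Psi_t+nc_M.$$
Matches and unmatched departures leave $U$ unchanged. Let $\kappa_{j,t}$ be the expected number of badges $j$ that expire in step $t$. Since expiries are independent,
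$$E\|MU_{t+1}^-\|^2\le(1-\gamma)E\|MU_t\|^2+\sum_j\kappa_{j,t}\|M\mathbf e_j\|^2.$$
Add the two inequalities and sum over $t\le\tau$. The lemma follows because $U_1^-=0$ and $\sum_{t\le\tau}\kappa_{j,t}\le n\tau q_j$. ∎

### 6.3 Bounding the Loss of the Basic Strategy

**Lemma 6.3.** *Suppose $nK\ge T$. Under the basic strategy, $E[a_I\mid b_I=j]=O(\sqrt{K/q_j})$, and*
$$G(x)\le\max_j\Big\{(\mu_j-z_j)^++O\big(\sqrt{K/q_j}\big)\Big\},$$
*where the maximum is over the badges that rank $x$ can draw.*

*Proof.* Here $f=0$. Apply Lemma 6.2 with $M$ the projection onto coordinate $j$. This gives $\langle U_j^2\rangle\le nq_jT$, and hence $Q\le nK+\sqrt{nKT}\le2nK$. Since $T/n\le K$, Lemma 6.1 gives the first claim.

Now condition on $y_I=y$, on $b_I=j$ and on $\sigma_I$. Given the badge, the record is independent of $y_I$. The strategy is also symmetric in the genders. So the conditional mean of $a_I$ is $\bar a_j=E[a_I\mid b_I=j]$.

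If $I$ matches, its partner has expected position $\mu_j$, by (F2). The probability that $I$ does not match is at most $\bar a_j/T$. Since $\Delta_I\le y_{\pi(I)}-y_I+1$, (1) gives
$$E[\ell_I\mid y_I=y,\ b_I=j,\ \sigma_I]\le1+\mu_j-y+3\bar a_j.$$
Average over $j$ with weights $p_j(y)$. By (9), we may replace $y$ by $z_j$ in this average, which proves the second claim. ∎

*Proof of Theorem 3.2(b), and of (a) for $n\ge T^{2/3}$.* Use equally spaced nodes $z_j=jD$, where $D=T/J$. Then $q_j\ge1/(2J)$. Also $\mu_j\le z_j$, except that $\mu_0-z_0=D/3$, and at most $2D$ ranks can draw badge $0$. So whenever $nK\ge T$, Lemma 6.3 gives
$$L=O(J+T/J^2).$$
Partners differ in rank by at most $2D+1$, so (1) gives $\Lambda=O(T/J+J)$. This proves (b). Taking $J=\lceil T^{1/3}\rceil$ proves (a) for $n\ge T^{2/3}$. ∎

*Proof of Theorem 3.2(c).* We use narrower classes near the top. Let
$$J=\lfloor\sqrt{T/\lambda}\rfloor,\qquad h=(TJ)^{1/3},\qquad\alpha=T/J^2-T^{1/3},\qquad z_j=\alpha j^2+hj^{5/3}\quad(0\le j\le J).$$
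Then $z_J=T$, $\;0\le\alpha\le4\lambda$, and $H/2\le h\le H$. By (10), for all $0\le j\le J$,
$$(\mu_j-z_j)^+=O\big(\lambda+H(j+1)^{-1/3}\big),\qquad q_j=\Omega\big(h(j+1)^{2/3}/T\big).$$
At the endpoints, the first bound holds because $\mu_0-z_0=(\alpha+h)/3$ and $\mu_J<z_J$.

Since $TJ=h^3$, we get $\sqrt{K/q_j}=O(H(j+1)^{-1/3})$. By Lemma 6.3,
$$G(x)=O\big(\lambda+H(j+1)^{-1/3}\big)$$
for some badge $j$ that rank $x$ can draw.

If $H(j+1)^{-1/3}\le\lambda$, we are done. Otherwise $\alpha(j+1)^2\le4H(j+1)^{5/3}$, and so
$$x\le z_{j+1}+1\le6H(j+1)^{5/3}.$$
Thus $(j+1)^{-1/3}\le\min\{1,(6H/x)^{1/5}\}$, which gives $G(x)=O(\lambda+F_\lambda(x))$. ∎

### 6.4 Thin Markets

For $n<T^{2/3}$ we use steering to reduce the imbalances. Take
$$J=\big\lceil\min\{T^{1/3},(nT)^{1/4}\}\big\rceil,\qquad D=T/J,\qquad z_j=jD.$$
Note that $n\le J^2$. At the start of each step, compute
$$V_j=U_j^--\frac1K\sum_{j'}U_{j'}^-,\qquad\phi_j=\max\{-1,\min\{1,V_j/J\}\}.$$
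Use $\beta_e=(\phi_{e-1}-\phi_e)/4$ in (11), for $1\le e\le J$. This moves each gender slightly away from the badges at which it is in surplus.

Steering distorts the lotteries. However, it moves men and women in opposite directions, so the distortion cancels to first order. The next two lemmas, proved in Appendix C, make this precise.

**Lemma 6.4.** *Under this strategy, $\big\langle\sum_e\beta_e^2\big\rangle\le2$ and $\sum_j\langle|U_j|\rangle=O(J^2+\sqrt{nT})$.*

**Lemma 6.5.** *Under this strategy, $L=O(1+E[a_I]+T/J^2)$.*

*Proof of Theorem 3.2(a) for $n<T^{2/3}$.* Lemmas 6.1, 6.4 and 6.5 give
$$L=O\Big(J+\frac{J^2}n+\sqrt{\frac Tn}+\frac T{J^2}\Big).$$
By the choice of $J$, each term is $O(T^{1/3}+\sqrt{T/n})$. ∎

## 7 Selfish Agents in the Continuum Setting

In the continuum market, a mass $1/(2T)$ of each gender and rank arrives per step. A *type* $\theta$ consists of a gender, a rank and an age. In a *steady state*, the mass $m(\theta)$ of each type is constant over time, and necessarily $m(\theta)\le1/(2T)$.

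Let $R$ be the mass of the larger side. In each step, independently, an agent is proposed a partner of opposite-gender type $\theta$ with probability $m(\theta)/R$.

In a *reservation strategy*, each type accepts with a probability that is nondecreasing in the utility offered. A steady state is an *equilibrium* if no entering agent can raise its expected utility by using any other strategy.

The losses are defined as before, with $I$ a random entrant. In a steady state, (2) holds without the indicator $1_{\mathcal E}$. So $E[\Delta_I]=0$, and (1) gives $E[a_I]\le L$.

The idea of the proof is that an agent who has waited briefly can do almost as well as a slightly worse newcomer. It therefore refuses the bad outcomes of a wide lottery.

*Proof of Theorem 3.4.* Let $A=\lceil16(L+1)\rceil$. We may assume $A\le T/64$. Let $W(\sigma,x,a)$ be the best expected utility available to an unmatched agent of type $(\sigma,x,a)$.

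Consider an agent of value $v$, rank $x\le T-4A$ and age $a\le A$. It can simulate a newcomer of the same gender and of value $v-4A$. Suppose the newcomer is offered a match in which the larger age is $s\le T/2$. The real agent is then still in the pool, and offers the same partner at least
$$v(T-s-A)\ge(v-4A)(T-s).$$
So the partner accepts the real agent with at least the probability that it accepts the newcomer. By randomizing, the real agent can form each such match with exactly the newcomer's probability. It receives at most $2TA$ less than the newcomer would.

If the simulated newcomer matches with $s>T/2$, its utility is at most $T^2\le2Ts$. In that case the real agent rejects from then on. Altogether,
$$v-\frac{W(\sigma,x,a)}T\le\Gamma(\sigma,x),$$
where
$$\Gamma(\sigma,x)=6A+\big(E[\ell_I\mid\sigma,x+4A]\big)^++2E[a_I\mid\sigma,x+4A]$$
and the conditioning is on the gender and rank of $I$. Set $\Gamma=0$ for $x>T-4A$. Then $E[\Gamma(\sigma_I,x_I)]\le6A+3L\le7A$.

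In equilibrium, an agent of age $a$ almost surely enters no match worth less than $W(\sigma,x,a+1)$. So $\ell_I\le\Gamma(\sigma_I,x_I)$ whenever $a_I<A$ and $x_I\le T-4A$.

Each of the events $a_I\ge A$, $\;x_I>T-4A$ and $\Gamma>112A$ has probability at most $1/16$. By (1) and (2),
$$\Pr[|\Delta_I|>112A]\le2\Pr[\ell_I>112A]\le3/8.$$
Hence more than half of the entrants match with $a_i<A$ and $|\Delta_i|\le112A$.

On the other hand, fix a partner type $\theta$. The opposite-gender agents of age less than $A$ and within $112A$ ranks of $\theta$ have mass at most $225A^2/(2T)$. Since $\sum_\theta m(\theta)/R\le2$, a mass of at most $225A^2/T$ can match in this way per step. So $225A^2/T\ge1/2$, which gives $L=\Omega(\sqrt T)$. ∎

## 8 Open Problems

- We have determined the best average interim loss for every $n$, but the best maximum loss only for $n\ge T$. How does the maximum depend on $n$ in thinner markets?
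- Can the same orders be achieved by deterministic rules that use only the values and ages of the proposed pair?
- Theorem 3.4 concerns continuum steady states. In the discrete market a single rejection changes the future pool. Does an analogous bound hold there?

## A Deferred Proof from Section 4

*Proof of Lemma 4.1.* Write $R=R_t$. Pad the smaller side with dummy agents, so that the proposals form a uniform perfect matching. Each pair is proposed with probability $1/R$, which gives the mean.

If $R=1$, the variance is zero. Otherwise, two distinct pairs are both proposed with probability at most $1/(R(R-1))$. So the variance is at most $\mu+\mu^2/(R-1)$, which is at most $3\mu$ because $\mu\le R$. ∎

## B Deferred Proof from Section 3

*Proof of Corollary 3.3.* By Hölder's inequality, $L_d\le(T/d)^{1/p}\|G\|_p$. In particular $L\le\|G\|_p$.

**The case $p<5$.** The lower bound follows from Theorem 3.1(a). For the upper bound, take $\lambda=T^{1/3}$ in Theorem 3.2(c). Then $F_\lambda(x)\le T^{1/3}(T/x)^{1/5}$, which has $p$-norm $O(T^{1/3})$.

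**The case $5<p\le\infty$.** Take $\lambda=T^{(3p-3)/(7p+1)}$, reading exponents as limits when $p=\infty$. Then $H=T^{(3p+1)/(7p+1)}$ and $H(H/T)^{1/p}=\lambda$. Since $p>5$, we have $\|F_\lambda\|_p=O(H(H/T)^{1/p})$. This gives the upper bound.

For the lower bound, suppose $\|G\|_p\le\lambda$ and take $d=\lceil H\rceil$. Then $L_d\le H$, so Theorem 3.1(c) gives
$$\|G\|_p\ge L=\Omega(T^3/H^6)=\Omega(\lambda).$$

**The case $p=5$.** Here $\|F_\lambda\|_5^5=O(T^2\log T/\lambda)$. Taking $\lambda=T^{1/3}(\log T)^{1/6}$ gives the upper bound.

For the lower bound, every $d\ge\sqrt T$ satisfies
$$(L_d+1)^5=\Omega\big(T^3/(dL)\big).$$
If $L_d\le d$, this is Theorem 3.1(c). Otherwise $L_d^5\ge d^5\ge T^3/d$, and $L\ge1$.

Hardy's inequality [HLP52, Theorem 326] states that for nonnegative numbers $c_x$,
$$\sum_d\Big(\frac1d\sum_{x\le d}c_x\Big)^5\le(5/4)^5\sum_xc_x^5.$$
Taking $c_x=G(x)+1$ for $x\le T$ gives $\|G+1\|_5^5=\Omega(T^2\log T/L)$. Since $1\le L\le\|G\|_5$, it follows that $\|G\|_5^6=\Omega(T^2\log T)$. ∎

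## C Deferred Proofs from Section 6

### C.1 The Imbalance under Steering

*Proof of Lemma 6.4.* Put $\beta_0=\beta_{J+1}=0$ and $r=n/(6J)$. Since $n\le J^2$, we have $r\le J/6$. As $\int_0^1\rho(1-\rho)\,d\rho=1/6$, (11) shows that the drift has coordinates
$$f_j=r(\beta_j-\beta_{j+1}).$$
We apply Lemma 6.2 three times.

**The total imbalance.** Let $MU=\sum_jU_j$. Then $Mf=0$ and $c_M=1$, so
$$\Big\langle\Big(\sum_jU_j\Big)^2\Big\rangle\le nT.\tag{13}$$

**The amount of steering.** Let $M$ be the identity, so $c_M=1$. Summation by parts gives
$$\Psi=2r\sum_e\beta_e(V_{e-1}-V_e)-\|f\|^2.$$
The map $V_j\mapsto\phi_j$ is nondecreasing and $(1/J)$-Lipschitz, so $\beta_e(V_{e-1}-V_e)\ge4J\beta_e^2$. Also $\|f\|^2\le4r^2\sum_e\beta_e^2$. Therefore
$$\Psi\ge(8rJ-4r^2)\sum_e\beta_e^2\ge n\sum_e\beta_e^2.$$
This proves $\langle\sum_e\beta_e^2\rangle\le2$.

**The deviations from the mean.** For $1\le e\le J$, let
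$$(MU)_e=\sum_{j<e}U_j-\frac eK\sum_jU_j.$$
The entries of $M$ lie in $[-1,1]$, so $c_M\le J$. We have $(MU^-)_e=\sum_{j<e}V_j$ and $(Mf)_e=-r\beta_e$. Summing by parts and using $\sum_jV_j=0$,
$$\Psi=\frac r2\sum_j\phi_jV_j-r^2\sum_e\beta_e^2.$$
Hence $\langle\sum_j\phi_jV_j\rangle\le4nJ/r+4r=O(J^2)$. Since $|V_j|\le\phi_jV_j+J$, we obtain $\langle\sum_j|V_j|\rangle=O(J^2)$.

Finally, only $n$ agents arrive in a step, so
$$\sum_j|U_j|\le\sum_j|V_j|+\Big|\sum_jU_j\Big|+2n.$$
Together with (13) and $n\le J^2$, this completes the proof. ∎

### C.2 The Distortion Caused by Steering

*Proof of Lemma 6.5.* Exchanging all genders negates every $\beta_e$ and leaves (11) unchanged. So the two genders have the same expected shortfall at each rank.

Let $\chi(y)$ be the indicator that $G(\lceil y\rceil)>0$. Then $L=E[\chi(y_I)\ell_I]$, and (1) gives
$$L\le1+2E[a_I]+E[\chi(y_I)(y_{\pi(I)}-y_I)].\tag{14}$$

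Consider an agent $i$ with badge $j$. Let $\zeta_i=\max\{|\beta_j|,|\beta_{j+1}|\}\le1/2$, evaluated at its arrival. By (11), its probability of drawing $j$ from position $y$ is $p_j(y)$ times a factor in $[1-\zeta_i,1+\zeta_i]$. By (F2), the density of $y_i$ given the record is therefore $g_j(y)(1+\epsilon_i(y))$, with $|\epsilon_i(y)|\le4\zeta_i$.

Put $\bar\chi_j=\int\chi g_j$, and define $\xi_i$ and $\eta_i$ by
$$E[\chi(y_i)\mid\text{record}]=\bar\chi_j+\xi_i,\qquad E[y_i\mid\text{record}]=\mu_j+\eta_i.$$
Then $|\xi_i|\le4\zeta_i$ and $|\eta_i|\le\min\{8D\zeta_i,T\}$.

Matched partners share a badge, and their positions are independent given the record. Unmatched agents contribute an error of at most $T\Pr[\pi(I)=I]\le E[a_I]$. So the last term of (14) is at most
$$E[a_I]+E[\chi(y_I)(\mu_{b_I}-y_I)]+E[(\bar\chi_{b_I}+\xi_I)\,\eta_{\pi(I)}].\tag{15}$$

By (F1) and (9), the middle term of (15) equals
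$$E[\chi(y_I)(\mu_{b_I}-z_{b_I})]\le q_0D/3=O(T/J^2).$$

Restricting the last term of (15) to $\mathcal E$ changes it by at most $1$. We bound its two parts separately.

For the first-order part, (2) and $b_{\pi(I)}=b_I$ give
$$E[\bar\chi_{b_I}\eta_{\pi(I)}1_{\mathcal E}]=E[\bar\chi_{b_I}\eta_I1_{\mathcal E}]\le1+E[\bar\chi_{b_I}(y_I-\mu_{b_I})]=1.$$
The last equality is (F1).

For the second-order part, (2) and the inequality $2\zeta\zeta'\le\zeta^2+\zeta'^2$ give
$$E[\xi_I\eta_{\pi(I)}1_{\mathcal E}]\le32D\,E[\zeta_I^2].$$
By (F1), the bound $q_j\le1/J$, and Lemma 6.4,
$$E[\zeta_I^2]\le\Big\langle\sum_jq_j(\beta_j^2+\beta_{j+1}^2)\Big\rangle\le\frac4J.$$
So this part is $O(D/J)=O(T/J^2)$. Substituting these bounds into (15) and (14) proves the lemma. ∎
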